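# A short proof of global convergence for a Perry-type derivative-free projection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koorapetse, Kaelo and Kooepile-Reikeletseng proposed a Perry-type projection method for equations $F(x)=0$ on a closed convex set. Their main theorem states that $\liminf\|F(x_k)\|=0$ when $F$ is monotone and Lipschitz continuous and a solution exists. Under the same hypotheses, we give a short direct proof that $\lim\|F(x_k)\|=0$. We show that each iteration lowers the squared distance to every solution by at least an explicit increasing function of the current residual. The proof uses no boundedness of the generated sequences, no subsequences and no argument by contradiction.

**Mathematics Subject Classification.** 65K10, 90C06, 90C30, 65K05.

**Keywords.** Monotone equations, derivative-free projection method, Perry-type direction, global convergence.

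## 1. Introduction

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and convex, and consider the problem

$$F(x)=0,\qquad x\in\Omega. \tag{1.1}$$

The mapping $F:\mathbb R^n\to\mathbb R^n$ is monotone, meaning that $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$. We write $\Omega^*$ for the solution set, $\|\cdot\|$ for the Euclidean norm and $F_k$ for $F(x_k)$.

Many methods for (1.1) rest on the hyperplane technique of Solodov and Svaiter [9]. A line search along a direction $d_k$ produces a point $z_k=x_k+\alpha_kd_k$, and the next iterate is

$$x_{k+1}=P_\Omega\left[x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k)\right]. \tag{1.2}$$

Here $P_\Omega$ is the nearest-point projection onto $\Omega$, which is nonexpansive.

Koorapetse et al. [6] combined (1.2) with a Perry-type direction. Their main result [6, Thm. 3.6] is that $\liminf\|F_k\|=0$ if $F$ is also Lipschitz continuous and $\Omega^*\neq\emptyset$. The argument bounds the iterates, the trial points, the residuals and three auxiliary sequences. From these bounds it derives estimates for $d_k$ and $\alpha_k$, and it ends with a contradiction.

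Ou and Li [8] and Gonçalves and Menezes [2] analysed whole classes of directions. A proof of this general kind is written out by Jin et al. [4, Lem. 4.2 and Thm. 4.1]. It bounds the iterates, directions and trial values, and then passes to convergent subsequences. Kimiaei et al. [5] enforce an angle condition and rescale the direction, and obtain complexity bounds for a different line search.

The closest work, and the shortest argument known to us, is that of Hamiss et al. [3, Lems. 5, 8, 9 and Thm. 2], who treat a related Perry-type direction. Their line search clips the factor $\|F(z)\|$ to a fixed interval, and their last step needs bounded directions. There is no clipping in [6]. To transfer that argument, one has to bound in turn the iterates, the residuals, the directions, the rejected trial points and the values of $F$ at those points.

Our proof removes this chain of bounds. We measure trial steps by their length, and we compare $F(z)$ with $F_k$ on *both* sides of the line search test. A single inequality then shows that the line search accepts every step shorter than an explicit function of $\|F_k\|$. This replaces the boundedness arguments, the uniform lower bound on $\alpha_k$ and the final contradiction.

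The other ingredients are known, and we reprove them in a few lines. The projection estimate is due to Solodov and Svaiter [9]. Writing a conjugate gradient direction through an orthogonal projection appears in Cheng [1]. The use of a shifted secant vector to control the direction appears in Zhang and Zhou [10] and in [3, Lem. 8].

Section 2 recalls the method and Section 3 contains the whole proof. Section 4 gives an iteration bound and discusses the rate theorem of [6]. Section 5 concludes.

## 2. Motivation and the algorithm

Fix $\sigma,\phi>0$ and $\kappa,\rho\in(0,1]$. The direction of [6] is

$$d_0=-F_0,\qquad d_k=-\left(\lambda_k+\beta_k\frac{F_k^Td_{k-1}}{\|F_k\|^2}\right)F_k+\beta_kd_{k-1}\quad(k\ge1), \tag{2.1}$$

where

$$\beta_k=\frac{F_k^T(\lambda_kw_{k-1}-s_{k-1})}{w_{k-1}^Td_{k-1}},\qquad s_{k-1}=z_{k-1}-x_{k-1},$$

$$u_{k-1}=F(z_{k-1})-F_{k-1}+\phi s_{k-1},\qquad w_{k-1}=u_{k-1}+\|F_{k-1}\|s_{k-1}.$$

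The number $\lambda_k$ equals $\|s_{k-1}\|^2/(s_{k-1}^Tu_{k-1})$ if this quotient lies in $[\kappa,1]$, and equals $1$ otherwise. We use only that $\lambda_k\in[\kappa,1]$.

The line search, of the kind used by Li and Li [7], tries $\alpha=1,\rho,\rho^2,\dots$ and takes as $\alpha_k$ the first value for which

$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\,\|d_k\|^2. \tag{2.2}$$

**Algorithm 1** ([6]).

1. Choose $x_0\in\Omega$ and a tolerance $\epsilon\ge0$. Set $k=0$.
2. Stop if $\|F_k\|\le\epsilon$.
3. Obtain $d_k$ from (2.1) and $\alpha_k$ from (2.2). Put $z_k=x_k+\alpha_kd_k$.
4. Stop if $z_k\in\Omega$ and $\|F(z_k)\|\le\epsilon$.
5. Obtain $x_{k+1}$ from (1.2), increase $k$ by one and return to Step 2.

If a trial point is a zero of $F$ outside $\Omega$, it passes (2.2) but leaves (1.2) undefined. We treat such a point as rejected. This convention changes no run on which the method of [6] is defined. We call iteration $k$ *completed* if $x_{k+1}$ is computed. In that case $F_k\ne0$ and $F(z_k)\neq0$.

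The proof is motivated by reading (2.2) as a statement about angles. For a trial step of length $t$ ending at $z$, the test asks that the cosine of the angle between $d_k$ and $-F(z)$ be at least $\sigma t$. At $t=0$ this cosine is at least a fixed constant, and it changes little while $t$ is small compared with $\|F_k\|$. The guaranteed step length should therefore depend on $\|F_k\|$ alone.

## 3. Global convergence

The hypotheses are those of [6].

**Assumption 3.1.** The mapping $F$ is monotone on $\mathbb R^n$, the set $\Omega^*$ is nonempty, and $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

Enlarging $L$ if necessary, we take $L\ge1$. Put

$$C=2+\frac{L+1}{\phi},\qquad c=\frac\kappa C<1,\qquad \tau(r)=\frac{cr}{2L+\sigma r}\quad(r\ge0).$$

The function $\tau$ is increasing and is positive for $r>0$. It satisfies $\tau(r)\le cr$ and $\sigma\tau(r)<1$.

**Lemma 3.2.** *Under Assumption 3.1, whenever Step 3 is reached, $d_k$ is well defined and*

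$$\|d_k\|\ge c\|F_k\|,\qquad -F_k^Td_k\ge c\|F_k\|\,\|d_k\|. \tag{3.1}$$

*Proof.* The case $k=0$ is clear. Let $k\ge1$, and write $s=s_{k-1}$, $w=w_{k-1}$ and $m=\phi+\|F_{k-1}\|$. By induction $d_{k-1}\ne0$, so $s$ is a nonzero multiple of $d_{k-1}$. Since $w=F(z_{k-1})-F_{k-1}+ms$, monotonicity and Lipschitz continuity give

$$w^Ts\ge m\|s\|^2,\qquad \|w\|\le(L+m)\|s\|.$$

Likewise $s^Tu_{k-1}\ge\phi\|s\|^2$, so no denominator in the definition of $d_k$ vanishes. Moreover,

$$\|\beta_kd_{k-1}\|=\frac{|F_k^T(\lambda_kw-s)|\,\|s\|}{w^Ts}\le\frac{L+m+1}{m}\|F_k\|\le(C-1)\|F_k\|.$$

By (2.1), $d_k+\lambda_kF_k$ is the orthogonal projection of $\beta_kd_{k-1}$ onto $F_k^\perp$. Hence $\kappa\|F_k\|\le\|d_k\|\le C\|F_k\|$ and $-F_k^Td_k=\lambda_k\|F_k\|^2\ge\kappa\|F_k\|^2$. These imply (3.1). □

**Lemma 3.3.** *Under Assumption 3.1, the line search terminates if $\rho<1$. For any $\rho\in(0,1]$, the accepted point satisfies*

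$$\|z_k-x_k\|\ge\rho\,\tau(\|F_k\|). \tag{3.2}$$

*Proof.* Put $r=\|F_k\|$ and $e=d_k/\|d_k\|$. For a trial point $z=x_k+te$, the test (2.2) reads $-F(z)^Te\ge\sigma t\|F(z)\|$. If $0<t<\tau(r)$, then $\sigma t<1$, and (3.1) together with $\|F(z)-F_k\|\le Lt$ gives

$$-F(z)^Te-\sigma t\|F(z)\|\ \ge\ (cr-Lt)-\sigma t(r+Lt)\ \ge\ cr-(2L+\sigma r)t\ >\ 0.$$

So $F(z)\neq0$ and $z$ is accepted, which proves termination for $\rho<1$. The first trial has length $\|d_k\|\ge cr\ge\tau(r)$. Each later trial is $\rho$ times a rejected step, and a rejected step has length at least $\tau(r)$. This proves (3.2). □

**Theorem 3.4.** *Under Assumption 3.1, every completed iteration of Algorithm 1 satisfies*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\sigma^2\rho^4\,\tau(\|F_k\|)^4\qquad\text{for all }x^*\in\Omega^*. \tag{3.3}$$

*Consequently, if the algorithm generates an infinite sequence, then*

$$\lim_{k\to\infty}\|F_k\|=0.$$

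*Proof.* Put $g=F(z_k)/\|F(z_k)\|$ and $h=g^T(x_k-z_k)$, so that $x_{k+1}=P_\Omega[x_k-hg]$. By (2.2) and (3.2),

$$h\ge\sigma\|z_k-x_k\|^2\ge\sigma\rho^2\tau(\|F_k\|)^2.$$

Monotonicity and $F(x^*)=0$ give $g^T(z_k-x^*)\ge0$, that is, $g^T(x_k-x^*)\ge h$. Since $P_\Omega$ is nonexpansive and fixes $x^*$,

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2h\,g^T(x_k-x^*)+h^2\le\|x_k-x^*\|^2-h^2.$$

This proves (3.3). Summing over $k$ gives $\sum_k\tau(\|F_k\|)^4<\infty$. As $\tau$ is increasing and positive on $(0,\infty)$, it follows that $\|F_k\|\to0$. □

Theorem 3.4 contains [6, Thm. 3.6], with the lower limit replaced by a limit.

**Remark 3.5.** Lemma 3.2 also repairs a step in [6]. The proof of [6, Lem. 3.4] uses a constant $\omega>0$ such that $d_{k-1}^Tw_{k-1}\ge\omega\|d_{k-1}\|$ for all $k$. This would force $\|w_{k-1}\|\ge\omega$. On an infinite run, however, the proof above gives $s_k\to0$ and hence $w_k\to0$. No such constant is needed here, because the powers of $\|s\|$ cancel.

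## 4. Convergence rate

Inequality (3.3) also gives an iteration bound, which we do not claim to be sharp, and convergence of the iterates.

**Corollary 4.1.** *Let Assumption 3.1 hold.*

(i) *If $\epsilon>0$, the number of completed iterations is at most*

$$\frac{\operatorname{dist}(x_0,\Omega^*)^2}{\sigma^2}\left(\frac{2L+\sigma\epsilon}{\rho c\,\epsilon}\right)^4.$$

(ii) *If Algorithm 1 generates an infinite sequence $\{x_k\}$, this sequence converges to a point of $\Omega^*$.*

*Proof.* Every completed iteration has $\|F_k\|>\epsilon$. Summing (3.3), with $x^*$ a solution nearest to $x_0$, proves (i).

For (ii), inequality (3.3) shows that $\{x_k\}$ is bounded, so it has a cluster point $\bar x\in\Omega$. Theorem 3.4 gives $F(\bar x)=0$. By (3.3) with $x^*=\bar x$, the distances $\|x_k-\bar x\|$ are nonincreasing, and so they tend to zero. □

The linear rate in [6, Thm. 4.2] is stated under a further hypothesis: for each $x^*\in\Omega^*$ there are $\psi,\delta>0$ such that

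$$\psi\operatorname{dist}(x,\Omega^*)\le\|F(x)\|^2\qquad\text{whenever }\|x-x^*\|\le\delta. \tag{4.1}$$

Because of the square on the right, that theorem needs no separate convergence analysis.

**Proposition 4.2.** *If Assumption 3.1 holds and (4.1) holds at every $x^*\in\Omega^*$, then $\Omega^*=\mathbb R^n$. In particular, $x_0$ is a solution and the conclusion of [6, Thm. 4.2] holds trivially.*

*Proof.* The set $\Omega^*$ is closed and nonempty, and $\|F(x)\|\le L\operatorname{dist}(x,\Omega^*)$ for all $x$. By (4.1), if $\|x-x^*\|\le\delta$, then $\operatorname{dist}(x,\Omega^*)$ is either zero or at least $\psi/L^2$. Hence $\Omega^*$ contains the open ball of radius $\min\{\delta,\psi/L^2\}$ about $x^*$. Thus $\Omega^*$ is also open, and it equals $\mathbb R^n$ by connectedness. □

## 5. Conclusion

For solvable monotone Lipschitz equations, global convergence of the method of [6] follows from the one-step inequality (3.3), whose constants do not depend on the starting point. The formula for the direction enters only through (3.1). Lemma 3.3 and Theorem 3.4 therefore apply to any direction that satisfies (3.1) with a fixed $c\in(0,1]$ and is used with (1.2) and (2.2).
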